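# A Short Proof of the Sample Complexity of Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the estimation of the optimal action-value function of a discounted Markov decision process (MDP) from a generative model. Azar, Munos and Kappen showed that, with $N$ state-action pairs and discount factor $\gamma$, model-based Q-value iteration reaches accuracy $\varepsilon$ with probability $1-\delta$ from $O\big(N\log(N/\delta)/((1-\gamma)^3\varepsilon^2)\big)$ samples. We prove this theorem in about a page from Markov's inequality and the concavity of the logarithm. The proof involves no variance, no policy and no preliminary error estimate. It covers every nontrivial accuracy and lowers the leading constant from 68 to 6. We also give a short proof of the matching lower bound, valid under adaptive sampling.

## 1. Introduction

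Model-based Q-value iteration (QVI) estimates the transition probabilities of an MDP by empirical frequencies and runs the Bellman recursion on the result (Kearns & Singh, 1999). Let $N$ be the number of state-action pairs and $\beta=1/(1-\gamma)$ the effective horizon. Hoeffding's inequality shows that $O(N\beta^4\varepsilon^{-2}\log(N/\delta))$ samples give an $\varepsilon$-accurate estimate of the optimal action-value function $Q^*$. The main theorem of Azar et al. (2012; 2013) replaces $\beta^4$ by the optimal $\beta^3$. Their proof bounds the error using the resolvents of two policies, applies Bernstein's inequality, compares true and empirical variances, and sums the variances through a Bellman equation for the variance of the return.

Later work has streamlined and extended this argument. Agarwal et al. (2020) give a short proof of the total-variance lemma and introduce a leave-one-out construction to analyze the learned policy. Li et al. (2020) and Zurek & Chen (2024) reach the full range $\varepsilon\le\beta$ through higher-order variance bounds. The result closest to ours is that of Zurek & Chen (2026). They simplify the error decomposition and deduce from two Bernstein-type inequalities that, with $n$ samples per pair, the empirical optimal action-value function has error at most $37\sqrt{\beta^3\log(16N/\delta)/n}$. They obtain the same bound for the loss of the empirical optimal policy, which we do not study. Every proof of the $\beta^3$ rate known to us needs both a variance-dependent concentration inequality and a bound on accumulated variance.

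In this paper we remove both ingredients and prove the error bound $2\sqrt{\beta^3\log(2N/\delta)/n}$ for every $n$. The rate and its range are thus already known, and our contribution is the proof, with the smaller constant as a by-product. We also reprove the lower bound of Azar et al. (2012). Y. Chen et al. (2026) approach the minimax lower bound through Fano's inequality. Zurek & Chen (2026) report gaps in the argument of Azar et al. (2013) and prove a bound for policy learning under nonadaptive sampling. Our argument treats the original problem of estimating $Q^*$ from adaptively chosen samples.

The main idea is to compare the iterates of QVI with $\lambda^{-1}\log(1+\lambda Q^*)$ instead of $Q^*$, for a small $\lambda$ of either sign. A sample average of logarithms is the logarithm of a product of independent variables, so Markov's inequality controls it. The Bellman equation is a convex combination, so concavity carries the logarithm through it. The logarithm distorts values by at most $|\lambda|\beta^2$, sampling costs $\beta\log(2N/\delta)/(n|\lambda|)$, and balancing these terms gives the theorem.

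Several ingredients are borrowed. Applying Markov's inequality to such products underlies mean estimation by betting (Waudby-Smith & Ramdas, 2024), Catoni's estimator (Catoni, 2012) and logarithmic smoothing in bandits (Sakhi et al., 2024). Those works design new estimators, whereas here the logarithm appears only in the analysis. Comparison by monotonicity is classical in dynamic programming (Puterman, 1994) and is used with a generative model by Sidford et al. (2018). In a related spirit, Z. Chen et al. (2026) dominate accumulated Bernstein errors by an explicit function of a value estimate. To our knowledge, the logarithmic comparison has not been used for this problem before.

Section 2 fixes the notation and describes QVI. Section 3 states the two bounds, Section 4 proves them, and Section 5 concludes.

## 2. Background

A discounted MDP has a state set $\mathcal X$, an action set $\mathcal A$, a transition kernel $P$, a reward function $r$ and a discount factor $\gamma\in(0,1)$. The learner knows everything except $P$. When queried at $(x,a)$, a generative model returns a fresh independent draw from $P(\cdot|x,a)$.

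**Remark 1.** *As in Azar et al. (2012), we write $\mathcal Z=\mathcal X\times\mathcal A$, $z=(x,a)$ and $\beta=1/(1-\gamma)$. Scalar functions and inequalities apply to vectors entrywise, $\|\cdot\|$ is the supremum norm, and logarithms are natural.*

**Assumption 1** (MDP regularity). *The set $\mathcal Z$ has finite cardinality $N$, and $0\le r\le1$.*

For $V:\mathcal X\to\mathbb R$, let $(PV)(z)=\sum_yP(y|z)V(y)$. The optimal action-value $Q^*(z)$ is the largest expected discounted sum of rewards attainable from $z$. We use only the standard facts (Puterman, 1994) that $0\le Q^*\le\beta$ and that
$$Q^*=r+\gamma PV^*,\qquad V^*(x)=\max_aQ^*(x,a).\tag{1}$$

### 2.1. Model-based Q-value Iteration (QVI)

Given a budget of $T$ queries, QVI draws $n=\lfloor T/N\rfloor$ next states from each pair $z$. Let $\widehat P(\cdot|z)$ be their empirical distribution. Starting from any $Q_0$ with values in $[0,\beta]$, the algorithm computes
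$$Q_{k+1}=r+\gamma\widehat PV_k,\qquad V_k(x)=\max_aQ_k(x,a).\tag{2}$$
All iterates take values in $[0,\beta]$, because $1+\gamma\beta=\beta$.

## 3. Main Results

We state the upper bound first.

**Theorem 1** (PAC bound for QVI). *Let Assumption 1 hold, and let $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $k\ge0$,*
$$\|Q^*-Q_k\|\le\gamma^k\beta+2\sqrt{\frac{\beta^3\log(2N/\delta)}{n}}.\tag{3}$$
*In particular, for every $\varepsilon\in(0,\beta]$, any budget*
$$T\ge\frac{6\beta^3N}{\varepsilon^2}\log\frac{3N}{\delta}$$
*gives $\|Q^*-Q_k\|\le\varepsilon$ with probability at least $1-\delta$ after $k=\lceil\log(6\beta/\varepsilon)/\log(1/\gamma)\rceil$ iterations.*

This contains Theorem 1 of Azar et al. (2012), which has the same algorithm and the same $k$, assumes $\varepsilon<1$, and has the constants 68 and 12 in the budget in place of 6 and 3.

The lower bound applies to algorithms that may randomize and may choose each query after seeing the earlier answers.

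**Definition 1** ($(\varepsilon,\delta,T)$-correct algorithm). *An algorithm $\mathfrak A$ is $(\varepsilon,\delta,T)$-correct on a class $\mathbb M$ of MDPs if, on each member of $\mathbb M$, it makes $T$ queries and returns an estimate $Q^{\mathfrak A}$ that satisfies $\|Q^*-Q^{\mathfrak A}\|\le\varepsilon$ with probability at least $1-\delta$.*

**Theorem 2** (Lower bound). *For every $N\ge2$ and $\gamma\in(0,1)$ there is a class $\mathbb M$ of MDPs satisfying Assumption 1 with the following property. If $0<\varepsilon\le\gamma\beta/18$ and $0<\delta\le1/2$, then every algorithm that is $(\varepsilon,\delta,T)$-correct on $\mathbb M$ has*
$$T\ge\frac{\gamma^2\beta^3N}{432\,\varepsilon^2}\log\frac{N}{8\delta}.$$

The proof of Azar et al. (2012) assumes $\gamma\ge0.4$. In that range we recover their Theorem 2 with $\varepsilon_0=1/27$, $c_1=2700$ and $c_2=8$, and without the restriction $\delta<\delta_0/N$. The bound must degenerate as $\gamma\to0$, since $r$ estimates $Q^*$ within $\gamma\beta$ without any samples.

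## 4. Analysis

We prove Theorem 1 in Subsection 4.1 and Theorem 2 in Subsection 4.2. The two proofs are independent.

### 4.1. Proof of Theorem 1

Put $\ell=\log(2N/\delta)$. Fix a real number $\lambda$, of either sign, with $0<|\lambda|\beta\le1/2$, and define the concave function
$$g(v)=\log(1+\lambda v),\qquad v\in[0,\beta].$$
Since $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$, we have
$$\lambda v-\lambda^2\beta^2\le g(v)\le\lambda v.\tag{4}$$

There are two steps: **(i)** we bound the sample average of $g(V^*)$, and **(ii)** we propagate this bound through the recursion (2).

**Lemma 1.** *For each $z\in\mathcal Z$, with probability at least $1-e^{-\ell}$,*
$$\big(\widehat Pg(V^*)\big)(z)\le g\big((PV^*)(z)\big)+\frac{\ell}{n}.\tag{5}$$

*Proof.* Let $Y_1,\dots,Y_n$ be the states drawn from $z$. The product
$$\prod_{j=1}^n\frac{1+\lambda V^*(Y_j)}{1+\lambda(PV^*)(z)}$$
has independent positive factors of mean one. By Markov's inequality, it is at most $e^\ell$ with probability at least $1-e^{-\ell}$. Take logarithms and divide by $n$. □

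The second step is deterministic.

**Lemma 2.** *Suppose that (5) holds at every $z$, and put $b=\lambda^2\beta+\ell/n$. Then, for all $k\ge0$,*
$$\lambda(Q_k-Q^*)\le\gamma^k|\lambda|\beta+\beta b.$$

*Proof.* By (1), $Q^*=(1-\gamma)(\beta r)+\gamma PV^*$ is a convex combination of two functions with values in $[0,\beta]$. Concavity, followed by (4) and (5), gives
$$g(Q^*)\ \ge\ (1-\gamma)g(\beta r)+\gamma g(PV^*)\ \ge\ \lambda r+\gamma\widehat Pg(V^*)-b.\tag{6}$$

Let $d_k=\gamma^k|\lambda|\beta+\beta b$, so that $d_{k+1}=\gamma d_k+b$. Since $g(Q^*)\le\lambda Q^*$, it suffices to prove by induction that
$$\lambda Q_k\le g(Q^*)+d_k.\tag{7}$$

For $k=0$, (4) gives $\lambda Q_0-g(Q^*)\le\lambda(Q_0-Q^*)+\lambda^2\beta^2\le d_0$.

Assume (7). If $\lambda>0$, both $v\mapsto\lambda v$ and $g$ are increasing, and we maximize each side of (7) over actions. If $\lambda<0$, both are decreasing, and we minimize each side. In either case we get $\lambda V_k\le g(V^*)+d_k$. Hence, by (2) and (6),
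$$\lambda Q_{k+1}\ \le\ \lambda r+\gamma\widehat Pg(V^*)+\gamma d_k\ \le\ g(Q^*)+b+\gamma d_k\ =\ g(Q^*)+d_{k+1}.\qquad\square$$

*Proof of Theorem 1.* Let $\eta=\sqrt{\ell/(\beta n)}$, so that the last term of (3) equals $2\eta\beta^2$. If $\eta\beta>1/2$, this term exceeds $\beta$ and (3) holds trivially.

Otherwise, apply Lemma 1 to every $z$ and to both $\lambda=\eta$ and $\lambda=-\eta$. All $2N$ inequalities hold together with probability at least $1-2Ne^{-\ell}=1-\delta$. For both signs we have $b=2\eta^2\beta$. Dividing the conclusion of Lemma 2 by $\eta$ gives $\pm(Q_k-Q^*)\le\gamma^k\beta+2\eta\beta^2$, which is (3).

For the second claim, note that $\beta^3/\varepsilon^2\ge1$ and $6\log(3/2)>1$. The stated budget therefore gives $n\ge T/N-1\ge6\beta^3\ell/\varepsilon^2$. The stated $k$ gives $\gamma^k\beta\le\varepsilon/6$. The right side of (3) is then at most $(1/6+2/\sqrt6)\,\varepsilon<\varepsilon$. □

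**Remark 2.** *The following is not needed for the proof, but it explains why no variance appears. Lemma 1 compares the sample average with $g(PV^*)$ and not with its mean $Pg(V^*)$. The difference is a Jensen gap, of order $\lambda^2$ times the variance of $V^*$ at the next state, and it plays the role of the variance term in Bernstein's inequality. We never have to estimate it, because $g(PV^*)$ is exactly the quantity that the Bellman equation produces in (6).*

### 4.2. Proof of the Lower Bound

We use the self-loop construction of Azar et al. (2012), with a separate parameter for each loop as in the hypercube method of Assouad (1983). The factor $\log N$ arises for the same reason as in the recovery of $N$ bits from noisy queries (cf. Feige et al., 1994).

Let $K=N-1$. An MDP in $\mathbb M$ has states $0,1,\dots,K$ and a single action. State $0$ is absorbing and has reward $0$. Each state $i\ge1$ has reward $1$, moves to $0$ with probability $u_i/\beta$, and otherwise stays at $i$. The class $\mathbb M$ consists of all choices of $u_1,\dots,u_K\in[1/4,1/2]$. By (1),
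$$Q^*(i)=\frac{\beta}{1+\gamma u_i},\qquad 1\le i\le K.$$

Fix an $(\varepsilon,\delta,T)$-correct algorithm and put $\Delta=9\varepsilon/(2\gamma\beta)\le1/4$. For $\theta\in\{0,1\}^K$, let $\mathbb P_\theta$, $\mathbb E_\theta$ and $Q^*_\theta$ refer to the MDP with $u_i=1/4+\theta_i\Delta$. Write $\theta^i$ for $\theta$ with its $i$th bit flipped. This flip changes $Q^*(i)$ by
$$\frac{\gamma\beta\Delta}{(1+\gamma/4)(1+\gamma/4+\gamma\Delta)}>\frac49\gamma\beta\Delta=2\varepsilon.$$
The events $\mathcal E_\theta=\{\|Q^*_\theta-Q^{\mathfrak A}\|\le\varepsilon\}$ are therefore pairwise disjoint, and correctness gives $\mathbb P_\theta(\mathcal E_\theta)\ge1-\delta$.

Again there are two steps: **(i)** we find a $\theta$ whose neighbors are rarely mistaken for it, and **(ii)** we show that ruling out each neighbor takes many queries.

**Lemma 3.** *There is a $\theta\in\{0,1\}^K$ with $\sum_{i=1}^K\mathbb P_{\theta^i}(\mathcal E_\theta)\le\delta$.*

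*Proof.* Substituting $\theta^i$ for $\theta$ for each fixed $i$, and then using disjointness, we get
$$\sum_\theta\sum_i\mathbb P_{\theta^i}(\mathcal E_\theta)=\sum_\theta\sum_i\mathbb P_\theta(\mathcal E_{\theta^i})\le\sum_\theta\mathbb P_\theta(\mathcal E_\theta^c)\le2^K\delta.$$
Some $\theta$ contributes at most the average to the left side. □

The second step is the standard change of measure from bandit theory (Mannor & Tsitsiklis, 2004; Kaufmann et al., 2016). Let $T_i$ be the number of queries to state $i$, and let $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

**Lemma 4.** *Put $\kappa=108\,\varepsilon^2/(\gamma^2\beta^3)$. For all $\theta$ and $i$,*
$$\kappa\,\mathbb E_\theta[T_i]\ge\frac12\log\frac{1}{4\,\mathbb P_{\theta^i}(\mathcal E_\theta)}.$$

*Proof.* Let $q$ and $q'$ be the exit probabilities of state $i$ under $\theta$ and $\theta^i$. Then $|q-q'|=\Delta/\beta$. Also $q'(1-q')\ge3/(16\beta)$, because $u(1-u/\beta)\ge u(1-u)\ge3/16$ for $u\in[1/4,1/2]$. Using $\log t\le t-1$,
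$$\mathrm{kl}(q,q')\le\frac{(q-q')^2}{q'(1-q')}\le\frac{16\Delta^2}{3\beta}=\kappa.$$

Consider the record of all queries, all answers and the output. Given the past, each entry has the same conditional law under $\theta$ and $\theta^i$, except for an answer to a query at $i$. By the chain rule, the relative entropy between the two laws of the record is $\mathbb E_\theta[T_i]\,\mathrm{kl}(q,q')$. Passing from the record to the indicator of $\mathcal E_\theta$ cannot increase relative entropy. With $p=\mathbb P_\theta(\mathcal E_\theta)\ge1/2$ and $p'=\mathbb P_{\theta^i}(\mathcal E_\theta)$, we obtain
$$\kappa\,\mathbb E_\theta[T_i]\ge\mathrm{kl}(p,p')\ge p\log\frac1{p'}-\log2\ge\frac12\log\frac1{4p'}.$$
The middle step uses that binary entropy is at most $\log2$. □

*Proof of Theorem 2.* We may assume $N>8\delta$, since the claim is trivial otherwise. Take $\theta$ from Lemma 3 and sum Lemma 4 over $i$. Using $\sum_iT_i\le T$, the convexity of $-\log$, and $K\ge N/2$, we get
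$$\kappa T\ \ge\ \frac12\sum_{i=1}^K\log\frac{1}{4\,\mathbb P_{\theta^i}(\mathcal E_\theta)}\ \ge\ \frac K2\log\frac{K}{4\delta}\ \ge\ \frac N4\log\frac{N}{8\delta}.$$
Dividing by $\kappa$ completes the proof. □

## 5. Conclusion and Future Works

The optimal sample complexity of QVI follows from Markov's inequality, the concavity of $\log(1+\lambda v)$ and one induction over the iterates. The same induction handles both signs of the error, the maximum over actions and the finite number of iterations. A double count on the hypercube and a standard change of measure give the matching lower bound.

Like Azar et al. (2012), we have treated only the estimation of $Q^*$. Sharp bounds on the loss of the empirical optimal policy use leave-one-out constructions to handle the dependence of that policy on the data (Agarwal et al., 2020; Li et al., 2020; Zurek & Chen, 2026). Lemma 1 requires a function fixed before sampling, so it does not replace those constructions. Whether the logarithmic comparison can shorten the rest of those proofs, or the analysis of online exploration, is left open.

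## References

Agarwal, A., Kakade, S., and Yang, L. F. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020. arXiv:1906.03804.

Assouad, P. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Série I*, 296, 1983.

Azar, M. G., Munos, R., and Kappen, H. J. On the sample complexity of reinforcement learning with a generative model. *ICML*, 2012. arXiv:1206.6461.

Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 2012.

Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y., and Yan, Y. Statistical foundations of reinforcement learning: a non-asymptotic perspective. arXiv:2610.41903, 2026.

Chen, Z., Lu, C., and Zhang, Z. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

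Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM J. Comput.*, 23, 1994.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

Kearns, M. and Singh, S. Finite-sample convergence rates for Q-learning and indirect algorithms. *NIPS 11*, 1999.

Li, G., Wei, Y., Chi, Y., and Chen, Y. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.

Mannor, S. and Tsitsiklis, J. N. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.

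Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.

Waudby-Smith, I. and Ramdas, A. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 86, 2024.

Zurek, M. and Chen, Y. The plug-in approach for average-reward and discounted MDPs: optimal sample complexity analysis. arXiv:2410.07616, 2024.

Zurek, M. and Chen, Y. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
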